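# QUISH: QUery Insertion for SHapley effects, from polylogarithmic samples of bounded-degree graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley effects and conditional SHAP values are built from conditional expectations given every subset of the $p$ inputs. They therefore depend on the input distribution, which cannot be learned in total variation from $n\ll p$ observations. We show that, for graphical models, learning it is unnecessary. We consider discrete Bayesian networks, discrete Markov random fields, and Gaussian Bayesian networks. The graph is known and has bounded degree, and each factor is non-degenerate and involves at most $w$ variables. No decay of correlations is assumed. For any known bounded model, our algorithm **QUISH** estimates each SHAP value and each Shapley effect with error $O(n^{-1/w})$ once $n\gtrsim\log p$, up to logarithmic factors if $w=2$ or the inputs are Gaussian. For discrete Bayesian networks with $w\ge3$, this rate is minimax for SHAP values, and no estimate of Shapley effects has a minimax rate faster than $n^{-2/w}$. In the same class, a single closed Sobol index can require order $\sqrt p$ observations. The running time is polynomial for discrete models of bounded treewidth.

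## 1 Introduction

Variable importance is hardest to define when inputs are dependent, because several variables then carry the same information. Shapley effects (Owen, 2014) and their local counterpart, conditional SHAP values (Lundberg and Lee, 2017), share the credit by averaging over all subsets of variables. The price is that one needs the conditional expectation of the output given each subset.

Bénard et al. (2022) obtain these conditional expectations by projecting a single random forest. They prove that the resulting algorithm, SHAFF, is consistent in fixed dimension. They set aside methods that sample from the conditional distributions of the inputs, on the ground that these are too hard to estimate when $p$ is large. Indeed, even $p$ independent bits need order $p$ observations to be learned in total variation. This leaves a basic question open: can Shapley effects of a general model be estimated when the inputs are strongly dependent and $p\gg n$?

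We answer positively for locally non-degenerate graphical models on a known graph of bounded degree. The reason is specific to Shapley values. The estimation error of the input distribution can be made to act like the disclosure of a few more variables. Shapley values average over the number of disclosed variables, and so they barely notice it.

**Shapley effects.** Let $X=(X^{(1)},\dots,X^{(p)})$ have law $\mu$, and let $X^{(U)}$ be the subvector indexed by $U\subset\{1,\dots,p\}$. Let $U_t$ contain each index independently with probability $t$, independently of all other random variables. The Shapley vector $\Phi(G)$ of a set function $G$ is given by (Owen, 1972)
$$\Phi_j(G)=\int_0^1\mathbb E\big[G(U_t\cup\{j\})-G(U_t\setminus\{j\})\big]\,dt. \tag{1.1}$$
The SHAP vector of a model $g$ at a point $x$, and the Shapley effects of an output $Y$, are
$$\varphi(x)=\Phi\big(U\mapsto\mathbb E[g(X)\mid X^{(U)}=x^{(U)}]\big),\qquad \mathbf{Sh}^\star=\Phi\big(U\mapsto\mathbb V[\mathbb E[Y\mid X^{(U)}]]\big).$$
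The variance $\mathbb V[\mathbb E[Y\mid X^{(U)}]]$ is the closed Sobol index of $U$. We omit the usual division by $\mathbb V[Y]$, which is estimated at rate $n^{-1/2}$ for bounded outputs.

**Related work.** Table 1 lists the closest guarantees. Williamson and Feng (2020) and Gnasso (2026) obtain asymptotic inference, assuming that the nuisance regressions or distributions are estimated fast enough. Broto et al. (2022) let $p$ grow proportionally to $n$, for linear models with independent Gaussian blocks. Karakulev and Singh (2026) derive minimax rates in any dimension when the input law is known. They also show that the error need not vanish when that law is unknown and unrestricted.

| Reference | Input law | Model | Dimension |
|---|---|---|---|
| Williamson and Feng (2020) | unknown | regression rates assumed | fixed |
| Bénard et al. (2022) | unknown bounded density | continuous | fixed |
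| Broto et al. (2022) | independent Gaussian blocks | linear | $p<n$ |
| Karakulev and Singh (2026) | known | binary, in a known class | any |
| **QUISH** | unknown parameters, known graph | any bounded function | $\log p\lesssim n$ (discrete), $\log^2p\ll n$ (Gaussian) |

*Table 1: Statistical guarantees for Shapley effects.*

For tree-structured Ising models, Bresler and Karzand (2020) and Boix-Adserà et al. (2021) learn posteriors from $O(\log p)$ observations, given a bounded number of variables. Shapley values condition on a constant fraction of all variables. Chandrasekaran et al. (2026) analyze such random conditioning under high-temperature assumptions, which we do not make.

Our proof combines several known ideas. Inserting an unbiased estimate into a density is the principle of pseudo-marginal methods (Andrieu and Roberts, 2009). The comparison of weak channels with erasure channels follows Polyanskiy and Wu (2017), and its control by a Hellinger diameter is close to Ordentlich and Polyanskiy (2022). Our differential inequality is of the type introduced by Aizenman and Grimmett (1991). Averaging over the disclosure rate is also the mechanism of the pinning lemma (Montanari, 2008). To our knowledge, their combination, and the bounds it gives, are new.

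**Outline.** Section 2 describes the algorithm. Section 3 gives its convergence rates, and Section 4 the lower bounds. The remaining proofs are in the appendices.

## 2 QUISH Algorithm

**Existing approach.** A natural method fits the input distribution and computes Shapley values under the fit (Aas et al., 2021). When $p\gg n$, the fitted and true laws can be almost mutually singular, so perturbation bounds in total variation say nothing.

**Algorithm overview.** Let $\mathscr D_n$ be a sample of $n$ independent copies of $X$. To explain a query point $x$, **QUISH** has three steps:

1. extract from $\mathscr D_n$ a local sample for each factor of the graphical model;
2. insert the coordinates of $x$ into every local sample, and fit each factor;
3. compute the SHAP vector of $x$ under the fitted law.

Step 2 deliberately leaks a little information about $x$. In exchange, the fitted law becomes an exact posterior distribution under the true $\mu$.

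### 2.1 Fragment Sampling

For discrete inputs, we use a factorization
$$\mu(x)\propto\prod_f\psi_f(x^{(F_f)}), \tag{2.1}$$
where $\psi_f$ is a probability vector on the configurations of a small set $F_f$, called the scope of $f$. For each $f$ we extract from $\mathscr D_n$ a list of $N-1$ draws from $\psi_f$, called fragments. Here $N$ is a fixed fraction of $n$.

In a Bayesian network, the scopes are the families $F_k=\{k\}\cup\mathrm{pa}(k)$. To draw a fragment, pick uniformly one of the observed parent configurations. Then copy the family $F_k$ from the first row with that configuration not yet used for node $k$. Appendix B gives the procedure for Markov random fields. If the data run out, the list is left short.

### 2.2 Query Insertion

**Discrete inputs.** Append $x^{(F_f)}$ to the list of each factor $f$, and let $W_f(b)$ be the number of occurrences of the configuration $b$ in that list. The fitted law is
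$$\hat\mu_x(x')\propto\prod_fW_f(x'^{(F_f)}). \tag{2.2}$$
Its support always contains $x$.

**Gaussian inputs.** At node $k$, let $y=x^{(k)}$ and $z=(1,x^{(\mathrm{pa}(k))})\in\mathbb R^r$. Let $\mathbf y$ and $\mathbf Z$ be the corresponding training responses and design. Choose a matrix $O$ with $N-1$ orthonormal rows, depending only on $\mathbf Z$ and $z$, such that
$$(O\mathbf Z)^T(O\mathbf Z)=NI-zz^T.$$
Append the row $(z,y)$ to $(O\mathbf Z,O\mathbf y)$. Let $W_k=(\hat\beta,\mathrm{RSS})$ be the least squares coefficients and residual sum of squares of this sample. At a regressor $z'$, the fitted conditional distribution of node $k$ is the law of
$$\hat\beta^Tz'+\sqrt{\mathrm{RSS}\,(1-\|z'\|^2/N)}\;T, \tag{2.3}$$
where $T$ is one coordinate of a uniform unit vector of $\mathbb R^{N-r}$.

We define $\hat\mu_x$ as the product of these conditional densities, restricted to the cube $\mathcal B=[-R,R]^p$ and normalized. We take $N=\lfloor\alpha n/2\rfloor$ and $R=4\sqrt{\log(2np)/\alpha}$, with $\alpha$ as in (A1) below. The algorithm returns zero if $x\notin\mathcal B$, or if $\mathbf Z^T\mathbf Z\succeq NI$ fails at some node.

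### 2.3 Shapley Estimates

The estimate $\hat\varphi(x)$ is the SHAP vector of $g$ at $x$ under $\hat\mu_x$. For Shapley effects, we use a second, independent sample $(X_i',Y_i')_{i\le n}$ and set
$$\widehat{\mathbf{Sh}}=\frac1n\sum_{i=1}^n\big(2Y_i'-g(X_i')\big)\,\hat\varphi(X_i').$$
Appendix A discusses the computational cost.

## 3 QUISH Convergence

Fix known constants $w\ge2$, $D\ge1$ and $\alpha>0$. Throughout, $c$, $C$ and $C_0$ denote positive constants that depend only on these three.

**(A1)** *The law $\mu$ is of one of the following types, and its graph is known.*

*(a) A Bayesian network on finite alphabets. Families have size at most $w$, and each variable lies in at most $D$ families. Each configuration of each family has probability either zero or at least $\alpha$.*

*(b) A positive Markov random field on known finite alphabets, with maximum degree at most $D$. The function $\log\mu$ is a sum of terms on cliques of size at most $w$. Each value of each variable has conditional probability at least $\alpha$ given all other variables.*

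*(c) A Gaussian Bayesian network whose graph is as in (a). The second moment matrix of each vector $(1,X^{(F_k)})$ has eigenvalues in $[\alpha,1/\alpha]$.*

**(A2)** *We have $n\ge C_0\log(2p)$, with $C_0$ large enough.*

These conditions are local. Type (a) allows exact copies and deterministic relations. Type (b) contains Ising and Potts models at any fixed temperature, with $w=2$. Type (c) allows the full covariance matrix to be badly conditioned.

Set $\varepsilon_n=1/n$ for types (a) and (b), and $\varepsilon_n=\log^2(np)/n$ for type (c). Set $\ell_n=1$ if $w\ge3$, and $\ell_n=\sqrt{\log n}$ if $w=2$.

**Theorem 1.** *Assume (A1) and (A2). Let $g$ be any fixed measurable function with $|g|\le1$, and let $X\sim\mu$ be independent of $\mathscr D_n$. Then*
$$\mathbb E\|\hat\varphi(X)-\varphi(X)\|_2^2\le C\varepsilon_n^{1/w},\qquad \max_j\Big(\mathbb E\big[(\hat\varphi_j(X)-\varphi_j(X))^2\big]\Big)^{1/2}\le C\ell_n\varepsilon_n^{1/w}.$$

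**Theorem 2.** *Assume in addition that $|Y|\le1$. Let $m(X)=\mathbb E[Y\mid X]$ and $e^2=\mathbb E[(g(X)-m(X))^2]$. Then*
$$\mathbb E\|\widehat{\mathbf{Sh}}-\mathbf{Sh}^\star\|_2\le C\varepsilon_n^{1/(2w)}+e^2,\qquad \max_j\mathbb E|\widehat{Sh}_j-Sh_j^\star|\le C\ell_n\varepsilon_n^{1/w}+e^2.$$

When the output is a known model, $e=0$. Otherwise $g$ can be any learner fitted on separate data, such as a random forest, and it contributes only its excess risk. For discrete pairwise models and $e=0$, each effect is estimated at the parametric rate up to $\sqrt{\log n}$.

The bounds are unchanged if the graph is learned from separate data with failure probability at most $n^{-2}$. For Ising models with couplings bounded away from zero, $O(\log(np))$ observations suffice for this (Bresler, 2015).

The proofs rest on one definition and three lemmas, proved in Appendix B. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We call $W=(W_f)_f$ **$(d,\delta)$-side information** about $X$ if:

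- given $X$, the $W_f$ are independent, with laws $K_f(\cdot\mid X^{(F_f)})$;
- each $F_f$ has size at most $w$, and each index lies in at most $d$ of the $F_f$, where $d\geq 1$;
- $H^2(K_f(\cdot\mid b),K_f(\cdot\mid b'))\le\delta/2$ for all possible values $b,b'$ of $X^{(F_f)}$.

Lemma 1 identifies the fitted law as a posterior. For discrete inputs, $\mathcal B$ denotes the whole space.

**Lemma 1.** *Assume (A1) and (A2). Then $\mu(\mathcal B)\ge1-n^{-2}$. Let $X\sim\mu(\cdot\mid\mathcal B)$ be independent of $\mathscr D_n$. On an enlarged probability space, there is $(C,C\varepsilon_n)$-side information $W$ about $X$ such that $\hat\mu_X$ equals the conditional law of $X$ given $W$, outside an event of probability at most $Cn^{-2}$.*

Lemma 2 is the central step, and holds for every law of $X$. Side information may be decisive for a given subset, but not on average over the disclosure rate $t$.

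**Lemma 2.** *Let $W$ be $(d,\delta)$-side information about $X$, with $\delta\le1/2$, and let $|g|\le1$. Put*
$$G(U)=\mathbb E[g(X)\mid X^{(U)},W]-\mathbb E[g(X)\mid X^{(U)}].$$
*Then*
$$\int_0^1\mathbb E[G(U_t)^2]\,\frac{t^{w-1}}{1-t}\,dt\le2d\delta.$$
*The same bound holds with $U_t\cup\{j\}$ in place of $U_t$.*

Lemma 3 converts this into a bound on the whole Shapley vector. Its bounded case appears in Karakulev and Singh (2026).

**Lemma 3.** *For any random set function $G$,*
$$\big(\mathbb E\|\Phi(G)\|_2^2\big)^{1/2}\le\int_0^1\Big(\frac{\mathbb E[G(U_t)^2]}{t(1-t)}\Big)^{1/2}dt.$$
*In particular, $\|\Phi(G)\|_2\le\pi$ whenever $|G|\le1$.*

*Proof of Theorem 1.* Both $\varphi$ and $\hat\varphi$ have norm at most $\pi$. Events of probability $O(n^{-2})$ therefore contribute $O(1/n)$ to the root mean squared errors, which is negligible. On $\{X\in\mathcal B\}$,
$$\big|\mathbb E[g(X)\mid X^{(U)}]-\mathbb E[g(X)\mid X^{(U)},X\in\mathcal B]\big|\le2\,\mathbb P(X\notin\mathcal B\mid X^{(U)}).$$
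The right side has mean square at most $4n^{-2}$. By Lemma 3, replacing $\mu$ by $\mu(\cdot\mid\mathcal B)$ also costs $O(1/n)$. By Lemma 1 and the linearity of $\Phi$, it remains to bound $\Phi(G)$, with $G$ as in Lemma 2.

Let $\tau=(2d\delta)^{1/w}=C\varepsilon_n^{1/w}$. The theorem is trivial if $\tau>1$, so assume $\tau\le1$, which implies $\delta\le1/2$. Let $\rho(t)=\mathbb E[G(U_t)^2]\le1$. We split the integral of Lemma 3 at $\tau$, then apply the Cauchy–Schwarz inequality and Lemma 2:
$$\big(\mathbb E\|\Phi(G)\|_2^2\big)^{1/2}\le2\arcsin\sqrt\tau+\Big(\tau^w\int_\tau^1t^{-w}dt\Big)^{1/2}\le(\pi+1)\sqrt\tau.$$

For one coordinate, let $\rho_+(t)=\mathbb E[G(U_t\cup\{j\})^2]$ and $\rho_-(t)=\mathbb E[G(U_t\setminus\{j\})^2]$. Both are at most one, and $\rho_-\le\rho/(1-t)$. Lemma 2 thus gives $\int_0^1t^{w-1}\rho_\pm\,dt\le\tau^w$. By (1.1),
$$\big(\mathbb E[\Phi_j(G)^2]\big)^{1/2}\le\int_0^1\big(\sqrt{\rho_+}+\sqrt{\rho_-}\big)dt\le2\tau+2\Big(\tau^w\int_\tau^1t^{1-w}dt\Big)^{1/2}.$$
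This is at most $4\tau$ if $w\ge3$, and equals $2\tau(1+\sqrt{\log(1/\tau)})$ if $w=2$. ∎

*Proof of Theorem 2.* Write $h_U=\mathbb E[h(X)\mid X^{(U)}]$ for any function $h$. Then
$$\mathbb E[(2Y-g(X))g_U]=\mathbb E[m_U^2]-\mathbb E[(m-g)_U^2].$$
Since $\Phi$ is linear and ignores additive constants,
$$\mathbb E[(2Y-g(X))\varphi(X)]=\mathbf{Sh}^\star-\Phi\big(U\mapsto\mathbb E[(m-g)_U^2]\big).$$
This identity is also used by Karakulev and Singh (2026). The last set function is nondecreasing, so its Shapley vector is nonnegative and sums to at most $e^2$.

The vectors $(2Y_i'-g(X_i'))\varphi(X_i')$ are independent and have norm at most $3\pi$. Their average is thus within $3\pi/\sqrt n$ of its mean in expected Euclidean norm. Finally, replacing $\varphi$ by $\hat\varphi$ costs at most $3\mathbb E\|\hat\varphi(X)-\varphi(X)\|_2$ in norm, and $3\mathbb E|\hat\varphi_j(X)-\varphi_j(X)|$ in coordinate $j$. Theorem 1 concludes the proof. ∎

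## 4 Lower Bounds

The exponent $1/w$ comes from small values of $t$, where a whole family is disclosed only with probability $t^w$. The next result shows that this loss is real. It also shows that the averaging in (1.1) is essential.

**Theorem 3.** *Let $w\ge3$ and $n\ge1$. For each statement below, there are a graph on binary variables and a known model $Y=g(X)\in\{-1,1\}$ such that every estimator satisfies the bound. Suprema are over the laws on that graph satisfying (A1)(a) with $D=4$ and $\alpha=4^{-w-1}$.*

*(i) With $p\le Cn^3$, and for some fixed $j$,*
$$\sup_\mu\mathbb E\|\tilde\varphi(X)-\varphi(X)\|_2^2\ge cn^{-1/w},\qquad\sup_\mu\Big(\mathbb E\big[(\tilde\varphi_j(X)-\varphi_j(X))^2\big]\Big)^{1/2}\ge cn^{-1/w}.$$

*(ii) With $p\le Cn^5$, and for some fixed $j$,*
$$\sup_\mu\mathbb E|\widetilde{Sh}_j-Sh_j^\star|\ge cn^{-2/w}.$$

*(iii) For every $\eta>0$, with $p\le C_{w,\eta}\,n^2$, and for some fixed subset $U$,*
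$$\sup_\mu\mathbb E\big|\tilde v-\mathbb V[\mathbb E[Y\mid X^{(U)}]]\big|\ge\tfrac12-\eta.$$

By (i), both bounds of Theorem 1 are optimal up to constants for this class. By (iii), one closed Sobol index can need order $\sqrt p$ observations before any estimator improves on the constant guess $1/2$ by a fixed amount. Shapley effects combine all $2^p$ such indices, yet need only order $\log p$ observations for a fixed accuracy. The proof is in Appendix C.

## 5 Conclusion

For locally non-degenerate graphical models on a known graph of bounded degree, the Shapley effects and SHAP values of any known bounded model can be estimated from polylogarithmically many observations. This holds without decay of correlations, although the input law and individual Sobol indices may be out of reach.

Three limitations remain. For Shapley effects in discrete networks with $w\ge3$, we only locate the minimax exponent between $1/w$ and $2/w$. Continuous inputs with nonparametric dependence, which SHAFF handles in fixed dimension, are not covered. Finally, the constants are large for Markov random fields, and we have not evaluated the algorithm empirically.

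## A Computational Complexity

For discrete inputs, fragment sampling takes $O(np)$ operations and is done once. Inserting a query changes one count per factor. The law (2.2) factorizes on the same graph as $\mu$. If this graph (moralized, for a network) has bounded treewidth, the junction tree algorithm samples any conditional distribution of $\hat\mu_x$ in $O(p)$ operations.

To approximate $\hat\varphi(x)$, draw a uniform ordering of the variables. For each of its $p+1$ prefixes $U$, evaluate $g$ at one draw from $\hat\mu_x(\cdot\mid x^{(U)})$. The successive differences are unbiased for the coordinates of $\hat\varphi(x)$, and lie in $[-2,2]$. Averaging $np$ repetitions gives a mean squared Euclidean error of at most $4/n$. This preserves Theorems 1 and 2, in polynomial time.

For other graphs, and for Gaussian inputs, we claim only the statistical guarantees.

## B Proof of Lemmas 1, 2, and 3

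### B.1 Proof of Lemma 1 for discrete inputs

We first construct a factorization (2.1) with three properties:

- scopes have size at most $w$, and each index lies in at most $C$ of them;
- the nonzero entries of every $\psi_f$ are at least $\kappa=\alpha^{2w}$;
- for $N=\lfloor cn\rfloor$, the extracted lists coincide with ideal lists of mutually independent draws from the $\psi_f$, outside an event of probability $Cpe^{-cn}$.

By (A2), this last probability is at most $Cn^{-2}$.

**Bayesian networks.** Let $A_k$ be the set of parent configurations of node $k$ with positive probability, so that $|A_k|\le1/\alpha$. For $a\in A_k$, put
$$\psi_k(a,y)=\mathbb P(X^{(k)}=y\mid X^{(\mathrm{pa}(k))}=a)/|A_k|,$$
and put $\psi_k=0$ elsewhere. Then (2.1) holds, and nonzero entries are at least $\alpha^2$.

Attach to each pair $(k,a)$ an independent infinite sequence of independent draws from the corresponding conditional law. Generate $\mathscr D_n$ row by row, in topological order, always reading the next unused term of the relevant sequence. This gives $\mathscr D_n$ its correct law.

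The ideal list of node $k$ repeatedly picks $a$ uniformly in $A_k$ and reads the next term of the sequence $(k,a)$, starting from its beginning. These lists have the required joint law. For $N\le\alpha n/2$, they coincide with the extracted lists whenever every $a\in A_k$ occurs at least $\alpha n/2$ times, for every $k$. By Chernoff's bound, this fails with probability at most $(p/\alpha)e^{-\alpha n/8}$.

**Markov random fields.** Fix a reference value $0$ in each alphabet. For a clique $S$ of size at most $w$, with set of neighbors $\partial S$, let $\pi_S(b)=\mathbb P(X^{(S)}=b\mid X^{(\partial S)}=0)$. Then $\pi_S(b)\ge\alpha^w$, and $\pi_S(b)\propto\mu(b,0)$ by the Markov property. Möbius inversion of $\log\mu$ gives the canonical Hammersley–Clifford factorization
$$\mu(x)\propto\prod_Q\ \prod_{\emptyset\ne S\subset Q}\pi_S(x^{(S)})^{(-1)^{|Q\setminus S|}},$$
where $Q$ ranges over the cliques of size at most $w$. Take one factor for each pair $(Q,S)$, with scope $S$ and $\psi\propto\pi_S^{\pm1}$. Each index lies in at most $3^D$ scopes. A scope has at most $\alpha^{-w}$ configurations, so all entries of $\psi$ are at least $\alpha^{2w}$.

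Color the factors with at most $C$ colors, so that scopes of the same color are disjoint and non-adjacent. Divide the rows evenly among the colors. In each row, condition on all coordinates outside the scopes of its color. The remaining values are then independent across rows and scopes. They have law $\pi_S$ whenever $X^{(\partial S)}=0$, an event of probability at least $\alpha^{wD}$. Chernoff's bound therefore yields independent streams of $\lfloor cn\rfloor$ draws from the $\pi_S$, one per factor, outside an event of probability $Cpe^{-cn}$.

These streams suffice for the exponent $+1$. For the exponent $-1$, let $q$ be the number of configurations of $S$. Propose $b$ uniformly and read $q-1$ new draws. Accept $b$ if these draws are exactly the other configurations, in a prescribed order. This has probability $\prod_{b'\ne b}\pi_S(b')$, which is proportional to $1/\pi_S(b)$ and at least $\alpha^{wq}$. A further Chernoff bound gives enough accepted draws, after decreasing $c$.

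**Posterior identity.** Let $W_f$ be the count vector of the ideal list after inserting $X^{(F_f)}$. Given $X$, these vectors are independent. If $P_f$ is the multinomial law with parameters $(N,\psi_f)$, then
$$K_f(W_f\mid b)=P_f(W_f)\,\frac{W_f(b)}{N\psi_f(b)}.$$
When we multiply by (2.1), the terms $\psi_f(x^{(F_f)})$ cancel. Hence the law of $X$ given $W$ is (2.2). Moreover, using $(\sqrt u-1)^2\le(u-1)^2$,
$$H^2(K_f(\cdot\mid b),P_f)\le\frac{\mathbb V_{P_f}[W_f(b)]}{(N\psi_f(b))^2}\le\frac1{N\kappa}.$$
By the triangle inequality, we may take $\delta=8/(N\kappa)$. ∎

### B.2 Proof of Lemma 1 for Gaussian inputs

Every coordinate has second moment at most $1/\alpha$, so Gaussian tails give $\mu(\mathcal B)\ge1-n^{-2}$. At a given node, write $y=\beta^Tz+\sigma\xi$. Assumption (A1) gives $\alpha(1+\|\beta\|^2)\le\sigma^2\le1/\alpha$. On $\mathcal B$ we thus have $|\xi|\le CR$. By (A2), we also have $\|z\|^2\le wR^2\le N/2$.

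**The matrix $O$.** Bernstein's inequality, applied to each entry of $\Gamma=\mathbf Z^T\mathbf Z$, shows that $\Gamma\succeq NI$ at all nodes, outside an event of probability $Cpe^{-cn}$. In that case $\Gamma^{-1/2}(NI-zz^T)\Gamma^{-1/2}$ has orthonormal eigenvectors $e_i$ with eigenvalues $\lambda_i\in[0,1]$. Choose orthonormal vectors $e_1',\dots,e_{N-1}'$ orthogonal to the columns of $\mathbf Z$. A valid matrix $O$ has rows
$$\sqrt{\lambda_i}\,\mathbf Z\Gamma^{-1/2}e_i+\sqrt{1-\lambda_i}\,e_i'\quad(i\le r),\qquad e_i'\quad(r<i<N).$$

This matrix depends only on the query and on earlier nodes in topological order. The rotated noise is therefore standard Gaussian, and independent of the query and of those nodes. If $\Gamma\succeq NI$ fails, we define the ideal $W_k$ from a fresh regression sample of size $N-1$ with Gram matrix $NI-zz^T$. The law of the sufficient statistics of a Gaussian regression depends on the design only through its Gram matrix. So, given $X$, the $W_k$ are independent, with laws $K_k(\cdot\mid z,y)$.

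**Posterior identity.** Fix $z$, and let $y\sim\mathcal N(\beta^Tz,\sigma^2)$. The augmented sample is then a Gaussian regression sample with Gram matrix $NI$. Hence $W_k$ has a law $P_k$ that does not depend on $z$.

Given $W_k$, the residual vector is uniform on a sphere of radius $\sqrt{\mathrm{RSS}}$ in a subspace of dimension $N-r$. The basis vector of the query row projects onto this subspace with squared norm $1-\|z\|^2/N$. So the law $\hat p_{W_k}(\cdot\mid z)$ of $y$ given $W_k$ is (2.3), and
$$\mathcal N(dy;\beta^Tz,\sigma^2)\,K_k(dW_k\mid z,y)=P_k(dW_k)\,\hat p_{W_k}(dy\mid z).$$
Multiplying over $k$ and restricting to $\mathcal B$ shows that $\hat\mu_X$ is the law of $X$ given $W$.

**Hellinger bound.** Fix $(z,y)$ from a point of $\mathcal B$, and put $h=z/\sqrt N$ and $\nu=N-1-r$. Then
$$A:=\sqrt N(\hat\beta-\beta)/\sigma=h\xi+(I-hh^T)^{1/2}\zeta,\qquad \mathrm{RSS}/\sigma^2=\chi^2_\nu+\Delta.$$
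Here $\zeta$ is standard Gaussian in $\mathbb R^r$ and independent of $\chi^2_\nu$. The shift $\Delta=\xi^2+\|\zeta\|^2-\|A\|^2$ is a function of $A$, and lies in $[0,\xi^2+\|\zeta\|^2]$.

We compare this pair with $\mathcal N(0,I)\otimes\chi_\nu^2$. For the marginal of $A$, the squared Hellinger distance is at most the Kullback–Leibler divergence, hence at most $\|h\|^2\xi^2+\|h\|^4$. The location family of $\chi^2_\nu$ has Fisher information $1/(2(\nu-4))$, so a shift by $\Delta$ has squared Hellinger distance at most $\Delta^2/(8(\nu-4))$. Averaging over $A$, both contributions are at most $CR^4/N$. The triangle inequality allows $\delta=C\log^2(np)/n$. ∎

### B.3 Proof of Lemma 2

We write $g$ for $g(X)$, and $v(U)=\mathbb V[\mathbb E[g\mid X^{(U)}]]$. The function $v$ is nondecreasing, with values in $[0,1]$.

**One factor.** We claim that, whatever the law of $X$,
$$\mathbb V[\mathbb E[g\mid W_f]]\le\delta\,\mathbb V[\mathbb E[g\mid X^{(F_f)}]]. \tag{B.1}$$
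Let $B=X^{(F_f)}$, $K_b=K_f(\cdot\mid b)$, $h(W_f)=\mathbb E[g\mid W_f]-\mathbb E[g]$, and $k(b)=\int h\,dK_b$. By Cauchy–Schwarz,
$$(k(b)-k(b'))^2\le H^2(K_b,K_{b'})\int h^2\big(\sqrt{dK_b}+\sqrt{dK_{b'}}\big)^2\le\delta\int h^2\,(dK_b+dK_{b'}).$$
Averaging over two independent copies of $B$ gives $\mathbb V[k(B)]\le\delta\,\mathbb E[h^2]$. Since $\mathbb E[h^2]=\mathrm{Cov}(\mathbb E[g\mid B],k(B))$, a second use of Cauchy–Schwarz proves (B.1).

**Replacement by erasures.** Open each factor independently with probability $\delta$. Let $E_f=X^{(F_f)}$ if $f$ is open, and let $E_f$ be a blank symbol otherwise. Fix $U$ and $f$. Let $\mathcal G$ be generated by $X^{(U)}$ and, for each $f'\ne f$, by one of $W_{f'}$ and $E_{f'}$.

Given $\mathcal G$, the variable $W_f$ is still generated from $X$ by $K_f$. Applying (B.1) conditionally on $\mathcal G$ gives
$$\mathbb E\big[\mathbb E[g\mid\mathcal G,W_f]^2\big]\le(1-\delta)\,\mathbb E\big[\mathbb E[g\mid\mathcal G]^2\big]+\delta\,\mathbb E\big[\mathbb E[g\mid\mathcal G,X^{(F_f)}]^2\big]=\mathbb E\big[\mathbb E[g\mid\mathcal G,E_f]^2\big].$$
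We can thus replace the $W_f$ by the $E_f$, one at a time.

Now open each factor with probability $1-e^{-\lambda}$. Let $S$ be the union of $U_t$ and the open scopes, and put $V(t,\lambda)=\mathbb E[v(S)]$. With $\lambda_0=-\log(1-\delta)\le2\delta$, orthogonality of conditional expectations gives
$$\mathbb E[G(U_t)^2]\le V(t,\lambda_0)-V(t,0). \tag{B.2}$$

**A differential inequality.** Let $I_i=\mathbb E[v(S\cup\{i\})-v(S)]$. Differentiating the product measure gives
$$(1-t)\,\partial_tV=\sum_iI_i,\qquad\partial_\lambda V=\sum_f\mathbb E[v(S\cup F_f)-v(S)].$$
Add the elements $i_1,i_2,\dots$ of $F_f$ one at a time. The expected increment at step $l$ is
$$\mathbb E\big[v(S\cup\{i_l\})-v(S)\ \big|\ i_1,\dots,i_{l-1}\in U_t\big]\le t^{1-w}I_{i_l},$$
because increments are nonnegative and the conditioning event has probability at least $t^{w-1}$. Each index lies in at most $d$ scopes, so
$$\partial_\lambda V\le d\,t^{1-w}(1-t)\,\partial_tV.$$

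**Integration.** Change variables to $u=\int_0^ts^{w-1}(1-s)^{-1}ds$, which ranges over $(0,\infty)$. The inequality becomes $\partial_\lambda V\le d\,\partial_uV$. Hence $\lambda\mapsto V(u+d(\lambda_0-\lambda),\lambda)$ is nonincreasing, and $V(u,\lambda_0)\le V(u+d\lambda_0,0)$. By (B.2), the integral in the lemma is at most
$$\int_0^\infty\big(V(u+d\lambda_0,0)-V(u,0)\big)\,du\le d\lambda_0\le2d\delta,$$
since $V(\cdot,0)$ is nondecreasing with values in $[0,1]$. For the second claim, repeat the argument with $v(\cdot\cup\{j\})$ in place of $v$. ∎

### B.4 Proof of Lemma 3

The variables $\chi_j=(\mathbf 1_{j\in U_t}-t)/\sqrt{t(1-t)}$ are orthonormal. For fixed $G$, the integrand of (1.1) equals $\mathbb E[G(U_t)\chi_j]/\sqrt{t(1-t)}$. Apply Bessel's inequality for each $t$, then Minkowski's integral inequality. The last claim follows from $\int_0^1(t(1-t))^{-1/2}dt=\pi$. ∎

## C Proof of Theorem 3

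**The network.** Fix integers $M,J,L$, a number $0<\gamma\le1/2$, and a parameter $\omega\in\{-1,0,1\}^M$. All variables take values in $\{-1,1\}$. There are three groups.

- For $k\le M$, the independent blocks $(a_{k,1},\dots,a_{k,w})$ have laws proportional to $\exp(\gamma\omega_ks_k)$, where $s_k=\prod_ra_{k,r}$. The parents of $a_{k,w}$ are the other variables of its block. The products $s_k$ are not themselves inputs.
- For $k<M$, the variables $u_{k,1},\dots,u_{k,2w}$ are the running products of the sequence $a_{k,1},a_{k+1,1},a_{k,2},a_{k+1,2},\dots,a_{k+1,w}$. Each has at most two parents. The last one, $c_k=s_ks_{k+1}$, starts a chain of $L$ identical variables.
- An independent uniform sign $z$ starts a chain of $J$ identical variables.

Each variable lies in at most four families. Every family is a function of $z$ or of at most two blocks, so its possible configurations have probability at least $4^{-w-1}$. Thus (A1)(a) holds, and $p\le M(3w+L)+J$. The model is $g=zs_1$.

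The vector $\mathbf c=(c_k)$ determines $\mathbf s=(s_k)$ up to a global sign. Bayes' formula gives
$$\mathbb E[s_1\mid\mathbf c]=s_1\tanh Z,\qquad Z=\gamma\sum_k\omega_ks_k. \tag{C.1}$$

**Sparse subsets reveal only $\mathbf c$.** Call the $a_{k,r}$, and the $u_{k,l}$ with $l<2w$, the private variables of block $k$. There are at most $3w$ of them. Call $U$ good if it contains a copy of every $c_k$, and fewer than $w$ private variables in every window of at most $w$ consecutive blocks. We claim that, for good $U$,
$$\mathbb E[s_1\mid X^{(U)}]=\mathbb E[s_1\mid\mathbf c]. \tag{C.2}$$

Consider a maximal run of consecutive blocks that each have a private variable in $U$. Since $U$ is good, the run has length less than $w$, and so contains fewer than $w$ private variables of $U$. Hence there is an index $r$ such that $U$ contains no $a_{k,r}$ and no $u_{k,2r-1}$ with $k$ in the run. Set $r_k=r$ on the run and on the block that follows it. Do this for every run, and choose the remaining $r_k$ arbitrarily.

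Now flip $a_{k,r_k}$ for all $k$. This flips every $s_k$ and preserves every $c_k$. In a block $k$ of a run, it changes only $a_{k,r}$ and $u_{k,2r-1}$. It therefore preserves $X^{(U)}$. Since the $a_{k,r}$ are uniform given $\mathbf s$, the vector $X^{(U)}$ has the same law given $\mathbf s$ and given $-\mathbf s$. As $X^{(U)}$ determines $\mathbf c$, this proves (C.2).

**Shapley values of the copies of $z$.** Let $j$ be one of these $J$ copies. Its increment in (1.1) vanishes unless $U_t$ contains no other copy. Let $T$ have density $J(1-t)^{J-1}$ on $[0,1]$. Then $Jz\varphi_j(X)$ is the average of $\mathbb E[s_1\mid X^{(U)}]$ over $U=U_T$. Similarly, $J\,Sh_j^\star$ is the average of $\mathbb E\big[\mathbb E[s_1\mid X^{(U)}]^2\big]$.

We have $\mathbb E[T^w]\le w!/J^w$ and $\mathbb E[(1-T)^L]\le J/L$. By a union bound, $U_T$ fails to be good with probability at most $M(3w^2/J)^w+MJ/L$. This is at most a given $\eta_0$ if
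$$J=\lceil3w^2(2M/\eta_0)^{1/w}\rceil,\qquad L=\lceil2MJ/\eta_0\rceil.$$
For fixed $\eta_0$ we then have $p=O(M^{2+1/w})$. By (C.1) and (C.2),
$$|Jzs_1\varphi_j(X)-\tanh Z|\le2\eta_0,\qquad|J\,Sh_j^\star-\mathbb E[\tanh^2Z]|\le\eta_0. \tag{C.3}$$

For $\omega\in\{-1,1\}^M$, the signs $\omega_ks_k$ are independent with mean $\tanh\gamma\in[\gamma/2,\gamma]$. If $\gamma=M^{-1/2}$, then $\mathbb E[Z]\in[1/2,1]$, and $\mathbb E[Z^4]$ is bounded by an absolute constant.

**Proof of (i).** Take $M=4(n+1)$ and $\gamma=M^{-1/2}$, and give $\omega$ the uniform prior on $\{-1,1\}^M$. The estimator sees $n+1$ rows, including the query. Given these rows, the $\omega_k$ are independent with means $\tanh(\gamma\Sigma_k)$, where $\Sigma_k$ is the sum of $s_k$ over the rows. These means have second moment at most
$$\gamma^2\big(n+1+(n+1)^2\gamma^2\big)=5/16.$$

Let $Z'$ be computed at the query from an independent posterior draw of $\omega$. Then $Z'$ has the same law as $Z$, and $\mathbb E[(Z-Z')^2]\ge11/8$. By the fourth moment bound, there is an absolute constant $R_0$ such that
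$$\mathbb E\big[(Z-Z')^2\,\mathbf 1_{|Z|,|Z'|\le R_0}\big]\ge1.$$
On $[-R_0,R_0]$, the derivative of $\tanh$ is at least $\cosh^{-2}R_0$. The expected posterior variance of $\tanh Z$ is therefore at least $c_0^2=\tfrac12\cosh^{-4}R_0$.

Take $\eta_0=c_0/4$. By (C.3), any estimator has Bayes root mean squared error at least $c_0/(2J)$ at each of the $J$ copies of $z$. Summing over the copies gives a mean squared Euclidean error of at least $c_0^2/(4J)$. Since $J\le Cn^{1/w}$, both claims follow.

**Proof of (ii).** Let $P_0$ be the law of the sample under $\omega=0$, and $P_1$ its mixture over uniform $\omega\in\{-1,1\}^M$. With $\theta=\tanh\gamma$, independence of the blocks gives
$$1+\chi^2(P_1\|P_0)=\Big(\frac{(1+\theta^2)^n+(1-\theta^2)^n}2\Big)^M\le\exp(Mn^2\gamma^4/2). \tag{C.4}$$
We use Le Cam's inequality in the following form. If a functional exceeds its value at $\omega=0$ by at least $\Delta$ for every sign vector, then every estimator has maximal mean absolute error at least $\Delta(1-\mathrm{TV}(P_0,P_1))/2$.

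Take $M=4n^2$ and $\gamma=M^{-1/2}$. Then (C.4) gives $\mathrm{TV}(P_0,P_1)\le1/2$. Under $\omega=0$ we have $Z=0$. Under any sign vector, the Paley–Zygmund inequality gives $\mathbb E[\tanh^2Z]\ge c_1$, for an absolute constant $c_1>0$. With $\eta_0=c_1/4$, (C.3) allows $\Delta=c_1/(2J)\ge cn^{-2/w}$.

**Proof of (iii).** Take $J=L=1$, $M=A^3n^2$ and $\gamma=1/(An)$, for an integer $A\ge2$. Let $U$ index $z$ and all the $c_k$. By (C.1), its closed Sobol index is $\mathbb E[\tanh^2Z]$, which vanishes under $\omega=0$.

Under any sign vector, $\mathbb E[Z]\ge A/2$ and $\mathbb V[Z]\le A$. The index therefore tends to one as $A\to\infty$, uniformly in $n$. Meanwhile, (C.4) gives $\chi^2(P_1\|P_0)\le e^{1/(2A)}-1$, which tends to zero. Le Cam's inequality concludes the proof for $A$ large enough in terms of $\eta$. ∎
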